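# Order-Optimal Stochastic Resource Allocation Over Rayleigh Fading Multiple Access and Broadcast Channels With Unknown Doppler Spectra

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast an on-line allocation can maximize a strictly increasing concave utility of average rates in a fading multiple-access or broadcast channel, under power budgets and strictly feasible minimum rates. We propose a scheme with no stepsize, whose only prior information is a box containing the optimal multipliers. It converges almost surely to the exact optimum for every stationary ergodic fading process with a density and finite capacity. For smooth Lipschitz utilities and independent Rayleigh users, its expected utility gap plus constraint violation after $T$ slots is $O(\min_N\{v(N)+N^2/T^2\})$, where $v(N)$ is the largest normalized variance of a user's $N$-slot average gain. No policy, even one that knows all future fading, can improve this order at all horizons between $T$ and $2T$. The constants do not depend on the Doppler spectra. For Clarke–Jakes fading the optimal order is $(\log T/T)^{2/3}$.**

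***Index Terms*—Convergence rate, fading channels, long-range dependence, resource allocation, stochastic optimization.**

## I. Introduction

The ergodic capacity regions of fading Gaussian multiple-access and broadcast channels are traced out by greedy allocations, which depend on the fading law only through a few Lagrange multipliers [1], [2]. Wang and Gao [3] used this structure to maximize a utility of the average rates by stochastic dual gradient iterations. Their main theorem states that, for stationary ergodic fading, the multipliers approach the optimum in probability as the constant stepsize tends to zero. It does not say how quickly the delivered rates and spent powers become optimal, or what speed is possible.

Later work on this question mostly assumes independent slots. A constant stepsize $\beta$ leaves a utility gap $O(\beta)$ [4], [5], and a tuned drift-plus-penalty rule has error $O(T^{-1/2})$ after $T$ slots [6]. The closest rate result is that of Supittayapornpong and Neely [7]. If the dual function grows quadratically, expected averages that start after a transient have error $O(T^{-2/3})$, with a parameter tuned to $T$. The same exponent appears in online linear programming [8]. Under regularity conditions, the order $(\log T)/T$ is attainable when there are no long-term constraints [9] or when the horizon is known [10].

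For dependent data, the bounds in [11], [12] need mixing and are no better than $T^{-1/2}$. Stochastic approximation has also been analyzed for discontinuous updates under mixing [13], and for Lipschitz updates with additive long-range dependent noise [14]. These two results bound the iterate, not the constraint violation. None of this work covers our problem under the standard Clarke–Jakes model [15]. There the gain covariances are not summable, and in slow fading the gains are band-limited and hence not strongly mixing.

This paper gives a single scheme that strengthens the conclusion of [3] in three ways.

1. For every ergodic fading process with a density and finite capacity, it converges almost surely to the exact optimum (Theorem 1(a)).
2. For a smooth Lipschitz utility and a regular density, it has an explicit error bound at every horizon. The bound depends only on how fast time averages settle, and needs no mixing (Theorem 1(b)).
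3. For independent Rayleigh users with arbitrary Doppler spectra, and for i.i.d. slots, that bound has the best order any policy can maintain over a range of horizons (Theorem 2).

Throughout, the utility is strictly increasing, the minimum rates are strictly feasible, and a box containing the optimal multipliers is known. To our knowledge, neither the optimal order under correlated fading nor a scheme that adapts to it was known.

Several ingredients have precedents. Adding a backlog term to a learned multiplier comes from [16], [17], and powers of queue lengths serve as weights in [18]. Our contribution here is that the square root, scaled by the elapsed time, tunes itself to the unknown correlation. The converse follows the buffer-versus-curvature reasoning of Berry and Gallager [19]. The Gaussian moment bound in Appendix F is a martingale version of an estimate of Nourdin and Nualart [20].

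Section II sets up the models. Sections III and IV treat the multiple-access and broadcast channels. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Models

There are $J$ users, and time is divided into slots $n=0,1,\ldots$. In the multiple-access channel the access point receives $\sum_j\sqrt{h_j}X_j$ plus noise. In the broadcast channel user $j$ receives $\sqrt{h_j}X$ plus noise. All noises are Gaussian with unit variance. The gain vectors $h[n]\in(0,\infty)^J$ form a stationary process, and $h[n]$ is known in slot $n$.

A *policy* selects in each slot rates $r[n]$ and powers $p[n]$ that are feasible for $h[n]$. Our scheme is causal. In the converse, a policy may be randomized and may know the fading law and the entire fading path. We write $\bar r[t]$ and $\bar p[t]$ for the averages over slots $0,\ldots,t-1$.

*Notation:* Inequalities, $x^+$ and the maximum $x\vee y$ act entrywise. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $N,M,T$ denote powers of two. Positive constants $c,C$ may change from line to line. They depend only on the one-slot law of $h$, the problem data, the box $\mathcal B$, and the constant $C_0$ in (A3) below. The symbol $\asymp$ means equality up to constant factors.

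## III. Fading Multiple Access Channel

We first recall the greedy allocation and study the dual problem. We then present the scheme and the converse.

### A. Capacity Region and Greedy Allocation

A pair $(r,p)\ge0$ is feasible for $h$ if $\sum_{j\in S}r_j\le\log(1+\sum_{j\in S}h_jp_j)$ for every set $S$ of users. The ergodic capacity region $\mathcal C(\bar P)$ consists of the means $\mathbb E r(h)$ of feasible allocations with $\mathbb Ep(h)\le\bar P$.

For prices $\Lambda=(\mu,\lambda)>0$ and levels $z\ge0$, put

$$u_j(z)=\mu_ja_j(z)-\lambda_jb_j,\qquad a_j(z)=\frac1{1+z},\qquad b_j=\frac1{h_j},$$

and $u_0=a_0=b_0=0$. Level $z$ is *won* by the smallest index in $\{0,\ldots,J\}$ that maximizes $u_j(z)$. Let $\mathcal A_j$ be the set of levels won by $j$. By [1], the allocation

$$r_j(\Lambda,h)=\int_{\mathcal A_j}a_j\,dz,\qquad p_j(\Lambda,h)=\int_{\mathcal A_j}b_j\,dz\tag{1}$$

maximizes $\mu\cdot r-\lambda\cdot p$ over feasible pairs. With $G(\Lambda,h)=(r(\Lambda,h),-p(\Lambda,h))$, the maximum is

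$$\varphi(\Lambda,h)=\Lambda\cdot G(\Lambda,h)=\int_0^\infty\max_{0\le j\le J}u_j(z)\,dz.\tag{2}$$

Thus $\varphi(\cdot,h)$ is convex, and $G(\cdot,h)$ is a subgradient of it. This subgradient can be discontinuous.

### B. Utility Maximization and Its Dual

Given minimum rates $\bar R\ge0$, let $\mathcal X=\{x:x\ge\bar R\}$. The problem of [3] is

$$U^*=\max\{U(x):x\in\mathcal X\cap\mathcal C(\bar P)\}.\tag{3}$$

We measure the error of a policy after $t$ slots by

$$\mathcal E(t)=\big(U^*-\mathbb EU(\bar r[t]\vee\bar R)\big)^++\mathbb E|(\bar R-\bar r[t])^+|+\mathbb E|(\bar p[t]-\bar P)^+|.\tag{4}$$

No transient is discarded, and violations on different sample paths do not cancel. The utility is evaluated at $\bar r[t]\vee\bar R$ so that logarithmic utilities stay finite. Any rate shortfall is charged in the second term.

Convergence needs only the first of the following assumptions. The second is used for rates.

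**(A1)** The vector $h$ has a density, and $\mathbb E\log(1+h_j)<\infty$ for all $j$. On $\mathcal X$, the function $U$ is continuous, concave and strictly increasing in each coordinate. Some point of $\mathcal C(\bar P)$ exceeds $\bar R$ in every coordinate.

**(A2)** The vector $(1/h_1,\ldots,1/h_J)$ has a continuous positive density on $(0,\infty)^J$, with bounded one- and two-dimensional marginals. The function $U$ is Lipschitz on $\mathcal X$ and twice continuously differentiable on $(0,\infty)^J$.

Independent Rayleigh, Rician, Nakagami and lognormal users satisfy the conditions on $h$. Admissible utilities include positively weighted sum rates and, when $\bar R>0$, all $\alpha$-fair utilities with finite $\alpha$.

The dual function is

$$D(\Lambda)=\psi(\mu)+\lambda\cdot\bar P+\Phi(\Lambda),\qquad\psi(\mu)=\sup_{x\in\mathcal X}\{U(x)-\mu\cdot x\},\qquad\Phi(\Lambda)=\mathbb E\varphi(\Lambda,h).\tag{5}$$

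Under (A1), Slater's condition holds. Hence there is no duality gap, and the set $\mathcal L$ of minimizers of $D$ is nonempty and compact [3], [21]. For $\Lambda^*\in\mathcal L$, an optimal rate vector maximizes $U(x)-\mu^*\cdot x$ on $\mathcal X$, which forces $\mu^*>0$. Finiteness of $\Phi(\Lambda^*)$ then forces $\lambda^*>0$.

We fix a compact box $\mathcal B$ in the open positive orthant whose interior contains $\mathcal L$, and write $\Pi$ for the projection onto it. Every sufficiently wide box qualifies.

The first lemma shows that the jumps of $G$ are small on average (see Appendix A).

*Lemma 1:* Assume (A1). There are measurable functions $K(h)=C(1+\log(1+\max_jh_j))$ and $\Omega(\Lambda,s,h)\le2K(h)$ such that

$$|G(\Lambda,h)|\le K(h),\qquad|G(\Lambda',h)-G(\Lambda,h)|\le\Omega(\Lambda,s,h)$$

for all $\Lambda,\Lambda'\in\mathcal B$ with $|\Lambda'-\Lambda|\le s$. For each $\Lambda$, we have $\mathbb E\Omega\to0$ as $s\to0$. If (A2) also holds, then $K$ has all moments, $\mathbb E\Omega\le Cs$, and $\|\Omega\|_4\le Cs^{1/8}$.

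It follows that $\nabla\Phi=\mathbb EG$ exists and is continuous. The optimality condition at $\Lambda^*\in\mathcal L$ is

$$\nabla\Phi(\Lambda^*)=(x^*,-\bar P),\qquad x^*\in\arg\max_{x\in\mathcal X}\{U(x)-\mu^*\cdot x\}.\tag{6}$$

The vector $x^*$ is feasible and $U(x^*)=D(\Lambda^*)$, so it solves (3). It is the same for all $\Lambda^*\in\mathcal L$, because the convex function $\Phi$ is affine on segments in $\mathcal L$ and so has constant gradient there.

Define

$$\chi(\mu,\hat x)=\arg\max_{x\in\mathcal X}\{U(x)-\mu\cdot x-\tfrac12|x-\hat x|^2\},\qquad\bar g(\Lambda)=\nabla\Phi(\Lambda)-(\chi(\mu,x^*),-\bar P).\tag{7}$$

As a proximal map, $\chi$ is a monotone and nonexpansive function of $\hat x-\mu$. Also $\chi(\mu^*,x^*)=x^*$. Hence $\bar g$ is continuous and monotone, and it vanishes on $\mathcal L$.

Quadratic growth of the dual is a hypothesis in [7]. Here it follows from the channel structure (see Appendix B).

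*Lemma 2:* Under (A1) and (A2), $\mathcal L$ is a single point $\Lambda^*$. For $\Lambda=\Lambda^*+w\in\mathcal B$,

$$D(\Lambda)-D(\Lambda^*)\ge c|w|^2,\qquad\bar g(\Lambda)\cdot w\ge c|w|^2,\qquad|\bar g(\Lambda)|\le C|w|.$$

### C. Stochastic Allocation Without Channel Statistics

The scheme works in epochs of doubling length.

**Algorithm 1** Square-root pricing

Stay silent in slot 0. For $T=1,2,4,\ldots$, handle the epoch $T\le n<2T$ as follows.

1) **Learn.** In (5), replace $\Phi$ by $T^{-1}\sum_{n<T}\varphi(\cdot,h[n])$. Let $\hat\Lambda$ be a measurably chosen minimizer of the result over $\mathcal B$, up to an error $1/T$ in value. Set $\hat x=T^{-1}\sum_{n<T}r(\hat\Lambda,h[n])$, and reset the backlog to $q[T]=0$.

2) **Allocate.** In slot $n$, use the allocation (1) at the prices

$$\Lambda[n]=\Pi(\hat\Lambda-y[n]),\qquad y[n]=\frac{q[n]}{\sqrt{|q[n]|}},\tag{8}$$

with $y[n]=0$ if $q[n]=0$. Then set $x[n]=\chi(\mu[n],\hat x)$ and

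$$q[n+1]=q[n]+\frac{g[n]}T,\qquad g[n]=(r[n]-x[n],\ \bar P-p[n]).\tag{9}$$

The analysis measures temporal dependence by how fast time averages settle.

**(A3)** There is a function $v$ on the powers of two, with $v(1)=1$ and $v(N)/2\le v(2N)\le v(N)$, such that for all $N$ and all real $f$ with $\|f(h)\|_4<\infty$,

$$\mathbb E\max_{m\le N}\Big|\frac1N\sum_{n<m}\big(f(h[n])-\mathbb Ef(h)\big)\Big|^2\le C_0\,v(N)\,\|f(h)\|_4^2.\tag{10}$$

Lemma 5 below identifies $v$ for Rayleigh fading. The algorithm does not use $v$. Define

$$\varepsilon(t)=\min_N\Big\{v(N)+\frac{N^2}{t^2}\Big\}.\tag{11}$$

For $1\le t'\le t$,

$$\varepsilon(t)\le\varepsilon(t')\le2(t/t')^{2/3}\varepsilon(t).\tag{12}$$

To prove the second inequality, let $N$ attain $\varepsilon(t)$ and put $\theta=(t'/t)^{2/3}$. If $\theta N\ge1$, test $\varepsilon(t')$ with the largest power of two $N'\le\theta N$, using $N'v(N')\le Nv(N)$. Otherwise $\varepsilon(t')\le2$, while $\varepsilon(t)\ge1/N>\theta$.

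The next lemma replaces mixing. Its inequalities hold on every sample path, so they apply to prices that depend on the fading (see Appendix C).

*Lemma 3:* Assume (A1)–(A3). For each $\delta\in(0,1)$ and each $N$, there is a function $\eta\ge0$ of $h[0],\ldots,h[N-1]$ with $\mathbb E\eta^2\le C_\delta v(N)$ and the following properties.

(i) For all $\Lambda,\Lambda_0,\ldots,\Lambda_{N-1}\in\mathcal B$, both

$$\frac1N\sum_{n<N}|G(\Lambda_n,h[n])-G(\Lambda,h[n])|\quad\text{and}\quad\Big|\frac1N\sum_{n<N}G(\Lambda_n,h[n])-\nabla\Phi(\Lambda)\Big|$$

are at most $C_1(\max_n|\Lambda_n-\Lambda|+\delta|\Lambda-\Lambda^*|)+\eta$, where $C_1$ does not depend on $\delta$.

(ii) For all $m\le N$, we have $\big|\sum_{n<m}(G(\Lambda^*,h[n])-\nabla\Phi(\Lambda^*))\big|\le N\eta$.

For any policy, define the *loss* in slot $n$ by

$$\ell[n]=\varphi(\Lambda^*,h[n])-\mu^*\cdot r[n]+\lambda^*\cdot p[n]\ge0.\tag{13}$$

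By (2) and (6), its time average satisfies

$$\mu^*\cdot\mathbb E(\bar r[t]-x^*)=\lambda^*\cdot\mathbb E(\bar p[t]-\bar P)-\mathbb E\bar\ell[t].\tag{14}$$

The central estimate says that rule (8) keeps the backlog and the loss small at the same time (see Appendix D).

*Lemma 4:* Assume (A1)–(A3). For every slot $n$ in the epoch of length $T$,

$$\mathbb E|q[n+1]|+\mathbb E|\Lambda[n]-\Lambda^*|^2+\mathbb E|\hat x-x^*|^2+\frac1T\sum_{m=T}^{2T-1}\mathbb E\ell[m]\le C\varepsilon(T),$$

where $q[2T]$ denotes the value before the reset.

***Theorem 1:*** Algorithm 1 has the following properties.

(a) If (A1) holds and the fading is ergodic, then almost surely

$$\operatorname{dist}(\Lambda[t],\mathcal L)\to0,\qquad\bar r[t]\to x^*,\qquad\bar p[t]\to\bar P.$$

(b) If (A1)–(A3) hold, then for every $t\ge1$,

$$\mathbb E|\Lambda[t]-\Lambda^*|^2\le C\varepsilon(t),\qquad\mathcal E(t)\le C\varepsilon(t).$$

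*Proof:* Part (a) is proved in Appendix E. The first bound in (b) follows from Lemma 4 and (12).

For the second bound, put $x[0]=x^*$ and let $\bar x$ be the average of $x[n]$ over $n<t$. By (12), $1+\sum_{T\le t}T\varepsilon(T)\le Ct\varepsilon(t)$. The sum of $g[n]$ over the elapsed part of an epoch is $T$ times the backlog. Summing Lemma 4 over the epochs therefore gives

$$\mathbb E|\bar r[t]-\bar x|+\mathbb E|\bar p[t]-\bar P|+\mathbb E\bar\ell[t]\le C\varepsilon(t).$$

Since $\bar x\ge\bar R$, this bounds the last two terms of (4).

Comparing $x[n]$ with $x^*$ in (7) gives

$$U(x[n])\ge U^*+\mu^*\cdot(x[n]-x^*)+(\mu[n]-\mu^*)\cdot(x[n]-x^*)-\tfrac12|\hat x-x^*|^2.$$

We have $|x[n]-x^*|\le|\mu[n]-\mu^*|+|\hat x-x^*|$, so the last two terms have expected magnitude at most $C\varepsilon(T)$. Concavity and (14) now yield

$$\mathbb EU(\bar x)\ge U^*+\mu^*\cdot\mathbb E(\bar x-x^*)-C\varepsilon(t)\ge U^*-C\varepsilon(t).$$

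Finally, $U$ is Lipschitz and $|\bar r[t]\vee\bar R-\bar x|\le|\bar r[t]-\bar x|$. ∎

### D. A Matching Converse

Let $p^*(h)=p(\Lambda^*,h)$. The fluctuation of the optimal power over $N$ slots is

$$F(N)=\mathbb E\Big|\frac1N\sum_{n<N}(p^*(h[n])-\bar P)\Big|.$$

A policy that follows this fluctuation strays from its budget. A policy that resists it loses utility.

*Proposition 1:* Under (A1) and (A2), every policy satisfies, for all $N\le T$,

$$\max_{T\le t\le2T}\mathcal E(t)\ge c\min\{F(N)^2,\ NF(N)/T\}.\tag{15}$$

*Proof:* Call the left side $e$. We may assume $e<\infty$, so that powers and rates are integrable, and $F(N)>0$. By (6),

$$U(\bar r\vee\bar R)\le U^*+\mu^*\cdot(\bar r-x^*)+\mu^*\cdot(\bar R-\bar r)^+.$$

Taking expectations and using (14) gives $\mathbb E\bar\ell[t]+\lambda^*\cdot\mathbb E(\bar P-\bar p[t])^+\le C\mathcal E(t)$. Since $\lambda^*>0$,

$$\mathbb E\bar\ell[t]+\mathbb E|\bar p[t]-\bar P|\le Ce,\qquad T\le t\le2T.\tag{16}$$

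Let $d_0$ be the distance from $\Lambda^*$ to the boundary of $\mathcal B$. For $|w|\le d_0$, put

$$\Delta(w,h)=\varphi(\Lambda^*+w,h)-(\Lambda^*+w)\cdot G(\Lambda^*,h)\ge0.\tag{17}$$

Its mean is $\Phi(\Lambda^*+w)-\Phi(\Lambda^*)-w\cdot\nabla\Phi(\Lambda^*)$, which is at most $C|w|^2$ by Lemma 1. Feasibility of $(r[n],p[n])$ implies

$$w\cdot\big((r[n],-p[n])-G(\Lambda^*,h[n])\big)\le\ell[n]+\Delta(w,h[n]).$$

Let $w$ run through the coordinate vectors multiplied by $\pm s$, where $0<s\le d_0$. This gives

$$\mathbb E|p[n]-p^*(h[n])|\le C(\mathbb E\ell[n]/s+s).$$

Split $[T,2T)$ into blocks of length $N$. Applying (16) at the two ends of a block shows that the sum of $p[n]-\bar P$ over the block has expected norm at most $CTe$. Use the triangle inequality in each block and average over the blocks to obtain

$$F(N)\le C'(Te/N+e/s+s).$$

Take $s=\min\{d_0,F(N)/(2C')\}$. Since $p^*$ is bounded, $s\ge cF(N)$, and (15) follows. ∎

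We call the fading *Rayleigh* if $h_j[n]=\bar h_j|Z_j[n]|^2$, where the $Z_j$ are independent, stationary, circularly symmetric complex Gaussian processes of unit variance. Their autocorrelations $\rho_j(k)$ are arbitrary. For such fading we take

$$v(N)=\max_j\frac{\operatorname{Var}\big(N^{-1}\sum_{n<N}h_j[n]\big)}{\operatorname{Var}h_j}=\max_j\frac1N\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)|\rho_j(k)|^2.\tag{18}$$

For i.i.d. slots we take $v(N)=1/N$. The next lemma is proved in Appendix F.

*Lemma 5:* Assume (A1) and (A2), and let the fading be Rayleigh or i.i.d. Then (A3) holds with this $v$ and with $C_0$ depending only on $J$. Moreover, $F(N)\ge c\sqrt{v(N)}$.

***Theorem 2:*** Assume (A1) and (A2), and let the fading be Rayleigh or i.i.d. For every power of two $T$, every policy, causal or not, satisfies

$$\max_{T\le t\le2T}\mathcal E(t)\ge c\,\varepsilon(T).$$

For Algorithm 1 this maximum is at most $C\varepsilon(T)$. Neither constant depends on $T$ or on the autocorrelations $\rho_j$.

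*Proof:* The upper bound is Theorem 1(b) combined with Lemma 5. For the lower bound, let $N\le T$ be the smallest power of two with $N\ge T\sqrt{v(N)}$. By Lemma 5, the right side of (15) is at least $cv(N)$. If $N>1$, minimality gives $N/2<T\sqrt{2v(N)}$, so $\varepsilon(T)\le9v(N)$. If $N=1$, then $\varepsilon(T)\le2=2v(N)$. ∎

### E. Discussions

*1) Why the Square Root:* This explanation is heuristic and is not used in the proofs. A stepsize $1/N$ averages over about $N$ slots. It produces a price error $\sqrt{v(N)}$, a loss $v(N)$, and a normalized backlog $N\sqrt{v(N)}/T$. The best $N$ depends on the unknown $v$. At that $N$, however, the backlog always equals the squared price error. Rule (8) imposes this relation directly.

*2) Comparison With the Ideal Fixed Allocation:* The benchmark in [3] uses $\Lambda^*$ in every slot. Its power deviation has mean zero, so its error satisfies $\mathcal E(T)\ge cF(T)$. In the setting of Theorem 2 this is at least $c\,v(T)^{1/2}$. Testing (11) with the largest $N\le Tv(T)^{1/3}$ gives $\varepsilon(T)\le3v(T)^{2/3}$. Whenever $v(T)\to0$, Algorithm 1 therefore converges strictly faster in order than that benchmark.

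*3) Costs and Scope:* Each slot needs one greedy allocation and one evaluation of $\chi$. Unlike the iteration of [3], the scheme also stores past gains and solves one convex program in $2J$ variables per epoch. The constraints are met up to the error in (4), not exactly at every time. The converse concerns a range of horizons, so it does not exclude faster rates at a single known horizon, as in [10].

## IV. Fading Broadcast Channel

The broadcast channel has one budget $\bar P$ and one power price $\lambda$. A pair $(r,p)$ is feasible for $h$ if $r$ lies in the capacity region of the degraded Gaussian broadcast channel with gains $h$ and total power $p$. By [2], formulas (1) and (2) hold with

$$a_j(z)=\frac1{1/h_j+z},\qquad b_j=1,\qquad\lambda_j=\lambda.$$

The power entry of $G$ now uses the total power

$$p(\Lambda,h)=\sum_jp_j(\Lambda,h)=\max_j\,(\mu_j/\lambda-1/h_j)^+.\tag{19}$$

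All other definitions, and Algorithm 1, carry over with prices in $\mathbb R^{J+1}$.

***Theorem 3:*** Theorems 1 and 2 hold for the fading broadcast channel under the same assumptions.

*Proof:* Beyond (2), the form of the channel enters only in Lemmas 1, 2 and 5. The Appendix proves these for both channels. ∎

## V. Examples

We evaluate the optimal order for three Rayleigh models in which all users share one autocorrelation. Appendix F shows that $v(N)\asymp N^{-1}\sum_{|k|<N}|\rho(k)|^2$. Substitution in (11) gives the following table.

| Model | $\rho(k)$ for $k\ge0$ | Order of $v(N)$ | Optimal error $\varepsilon(T)$ |
|---|---|---|---|
| Gauss–Markov, $1\le T_c\le T$ | $e^{-k/T_c}$ | $\min\{1,T_c/N\}$ | $(T_c/T)^{2/3}$ |
| Clarke–Jakes, $2/T\le f_D\le1/4$ | $J_0(2\pi f_Dk)$ | $\dfrac{\log(2+f_DN)}{1+f_DN}$ | $\Big(\dfrac{\log(f_DT)}{f_DT}\Big)^{2/3}$ |
| Long memory, fixed $0<\gamma<1$ | $(1+k)^{-\gamma/2}$ | $N^{-\gamma}$ | $T^{-2\gamma/(2+\gamma)}$ |

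The second row uses the Bessel expansion $J_0(x)^2=(1+\sin2x)/(\pi x)+O(x^{-2})$ and summation by parts for the oscillating term. Algorithm 1 attains every row without knowing which model or parameter applies.

## VI. Conclusion

Correcting a learned multiplier by the square root of the backlog gives almost sure convergence to the optimal rates and powers for all ergodic fading satisfying (A1). Under (A2), for independent Rayleigh users, the same scheme attains the best horizon-free error order for every Doppler spectrum. For other processes satisfying (A3), the upper bound still holds, and it is matched whenever $F(N)\ge c\sqrt{v(N)}$.

## Appendix

Throughout, $\zeta_j=1/h_j$.

### A. Proof of Lemma 1

An index $k$ that wins level $z$ at some prices in $\mathcal B$ has $u_k\ge0$, so

$$b_k\le Ca_k(z).\tag{20}$$

For a user $k$, this means $1+z\le Ch_k$ in the multiple-access channel, and $\zeta_k+z\le C$ in the broadcast channel. In both cases (1) gives $p_k\le C$ and $r_k\le\log(1+Ch_k)$. This is the bound by $K$.

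Suppose that level $z$ is won by $j$ at $\Lambda$ and by $i\ne j$ at $\Lambda'$. By (20), $u_i$ and $u_j$ change by at most $Csa_i$ and $Csa_j$. Hence, at $\Lambda$,

$$|u_i(z)-u_j(z)|\le Cs(a_i+a_j).\tag{21}$$

Let $E_{ij}$ be the set of levels that satisfy (21), and (20) for $k=i,j$. Levels whose winner is unchanged contribute nothing to the change in $G$. We may therefore take

$$\Omega=\min\Big\{2K,\ C\sum_{0\le i<j\le J}\int_{E_{ij}}(a_i+a_j)\,dz\Big\}.$$

The sets $E_{ij}$ are bounded. As $s\to0$ they shrink into the zero set of the rational function $u_i-u_j$, which is finite for almost every $h$. Dominated convergence gives $\mathbb E\Omega\to0$.

Under (A2), $\Pr\{h_j>t\}\le C/t$, so $K$ has all moments. It thus suffices to prove $\mathbb E\Omega\le Cs$ for small $s$.

*Multiple access.* Fix $z$ and, if $i\ge1$, fix $\zeta_i\le C$. Then (21) confines $\zeta_j$ to an interval of length $Cs/(1+z)$. The bounded marginals give $\Pr\{z\in E_{ij}\}\le Cs/(1+z)$. Hence $\mathbb E\Omega\le Cs\int_0^\infty(1+z)^{-2}dz$.

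*Broadcast.* Put $t_k=\zeta_k+z\le C$. If $i=0$, then (21) reads $|\mu_j-\lambda t_j|\le Cs$. So $\zeta_j$ lies in an interval of length $Cs$, on which $a_j\le C$. If $i\ge1$, it reads $|\mu_it_j-\mu_jt_i|\le Cs(t_i+t_j)$. Then $t_j\asymp t_i$, and for given $\zeta_i$ the variable $\zeta_j$ lies in an interval of length $Cst_i$, on which $a_i+a_j\le C/t_i$. In both cases, integration over $\zeta_j$ and then over the bounded remaining variables gives $Cs$.

Finally, the Cauchy–Schwarz inequality gives $\mathbb E\Omega^4\le(\mathbb E\Omega)^{1/2}(\mathbb E(2K)^7)^{1/2}\le Cs^{1/2}$. ∎

### B. Proof of Lemma 2

Fix $\Lambda^*\in\mathcal L$, and let $w=(m,l)$ be small. Write $u_j$ and $u_j'$ for the functions of Section III-A at $\Lambda^*$ and at $\Lambda^*+w$. For $j\ge1$ we have $u_j'=(1+\alpha_j)u_j+\gamma_j(z)$, where

$$\begin{aligned}\alpha_j&=l_j/\lambda_j^*,&\gamma_j(z)&=(m_j-\alpha_j\mu_j^*)/(1+z)&&\text{(multiple access)},\\ \alpha_j&=m_j/\mu_j^*,&\gamma_j(z)&=\alpha_j\lambda^*-l&&\text{(broadcast)}.\end{aligned}$$

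If $j(z)$ is the winner at $\Lambda^*$, then (17) becomes

$$\Delta(w,h)=\int_0^\infty\big(\max_ku_k'(z)-u'_{j(z)}(z)\big)\,dz.$$

The integrand is nonnegative. By (A2) and a change of variables, there are $z_0,\kappa>0$ such that, for every $z\le z_0$, the vector $(u_1,\ldots,u_J)$ has density at least $c$ on $[-3\kappa,3\kappa]^J$. We use two kinds of regions in this cube. In each, the coordinates not mentioned lie in $[-3\kappa,-2\kappa]$.

First let $|u_j|\le\kappa$. The integrand is at least $|u_j'|$ when $u_j$ and $u_j'$ have opposite signs. Integrating this bound over $u_j$ gives $\gamma_j(z)^2/(2(1+\alpha_j))$.

Next let $u_j\in[\kappa,2\kappa]$ and $|u_i-u_j|\le\kappa$. The integrand is at least $|u_i'-u_j'|$ when $u_i'-u_j'$ and $u_i-u_j$ have opposite signs. Integrating over $u_i$ gives

$$\frac{((\alpha_i-\alpha_j)u_j+\gamma_i-\gamma_j)^2}{2(1+\alpha_i)},$$

whose integral over $u_j$ is at least $c(\alpha_i-\alpha_j)^2$.

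Integrating over $z\le z_0$ and combining these bounds yields

$$\mathbb E\Delta(w,h)\ge c\,\Gamma(w),\qquad\Gamma(w)=\sum_j\gamma_j(0)^2+\sum_{i<j}(\alpha_i-\alpha_j)^2.$$

The quadratic form $\Gamma$ vanishes exactly on the multiples of $\Lambda^*$. The first region also shows that $x^*>0$.

The utility supplies growth in the remaining direction. Let $\tilde\psi$ and $\tilde D$ be defined as in (5) for the utility $U(x)-\frac12|x-x^*|^2$. Then $\nabla\tilde D=\bar g$, and $\tilde D\le D$ with equality at $\Lambda^*$.

By (A1), $x^*\ne\bar R$, so $x_j^*>\bar R_j$ for some $j$. Shift this coordinate of $x^*$ by a small amount $t$. Smoothness of $U$ and (6) give

$$\tilde\psi(\mu^*+m)-\tilde\psi(\mu^*)+m\cdot x^*\ge-tm_j-Ct^2.$$

Choose $t=-m_j/(2C)$ and add $\mathbb E\Delta(w,h)$. By (6),

$$\tilde D(\Lambda^*+w)-\tilde D(\Lambda^*)\ge c(m_j^2+\Gamma(w))\ge c|w|^2,$$

where the last step uses $\mu_j^*>0$. Convexity extends this bound, with a smaller $c$, to the bounded set $\mathcal B$.

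Uniqueness and the first claimed inequality follow from $D\ge\tilde D$. The second follows from convexity of $\tilde D$. The third holds because $\nabla\Phi$ and $\chi$ are Lipschitz. ∎

### C. Proof of Lemma 3

For a scalar or vector function $f$, put

$$\mathcal M(f)=\max_{m\le N}\Big|\frac1N\sum_{n<m}(f(h[n])-\mathbb Ef)\Big|.$$

For each $s=2^{-k}\operatorname{diam}\mathcal B$ with $k\ge0$, choose an $s$-net $\mathcal N_s$ of $\{\Lambda\in\mathcal B:|\Lambda-\Lambda^*|\le s/\delta\}$ with at most $(3/\delta)^{2J}$ points. Define

$$\eta=\mathcal M(G(\Lambda^*,\cdot))+\sum_s\sum_{\Lambda'\in\mathcal N_s}\Big[\mathcal M\big(G(\Lambda',\cdot)-G(\Lambda^*,\cdot)\big)+2\mathcal M\big(\Omega(\Lambda',2s,\cdot)\big)\Big].$$

By Lemma 1, the functions at scale $s$ have $L^4$ norm at most $C(s/\delta)^{1/8}$. These bounds are summable over $s$. Hence (10) and Minkowski's inequality give $\mathbb E\eta^2\le C_\delta v(N)$. Property (ii) is immediate.

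For (i), put $\theta=\max\{\max_n|\Lambda_n-\Lambda|,\ \delta|\Lambda-\Lambda^*|\}$. If $\theta=0$, use (ii). Otherwise choose a scale $s\in[\theta,2\theta)$ and a point $\Lambda'\in\mathcal N_s$ within $s$ of $\Lambda$. Then $\Lambda$ and all $\Lambda_n$ are within $2s$ of $\Lambda'$.

Write $\Omega'=\Omega(\Lambda',2s,\cdot)$. Its sample average is at most $Cs+\mathcal M(\Omega')$. The first quantity in (i) is at most twice this average. The second is at most this average plus $\mathcal M(G(\Lambda',\cdot))+\mathbb E\Omega'$. Both are therefore at most $Cs+\eta$. ∎

### D. Proof of Lemma 4

Let $N$ attain $\varepsilon(T)$. Then $N\le T$, because $\varepsilon(T)\le2$. Put $\tau=N/T$ and split the epoch into $1/\tau$ blocks of length $N$, numbered from 0. The blocks are used only in the analysis.

Let $q_i,y_i,\Lambda_i$ be the values at the start of block $i$. Let $\eta_i$ be the variable of Lemma 3 computed on that block, with $\delta$ small enough for Steps 1 and 3. Put

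$$A=|\hat\Lambda-\Lambda^*|+|\hat x-x^*|,\qquad\omega_i=A+\tau+\eta_i,\qquad s_i=|y_i|+\omega_i.$$

*Step 1: Learning error.* Let $\eta$ be the variable of Lemma 3 on $[0,T)$, and let $w=\hat\Lambda-\Lambda^*$. Integrate the second bound of Lemma 3(i), with constant sequences, along the segment from $\Lambda^*$ to $\hat\Lambda$. Together with Lemma 2 and the choice of $\hat\Lambda$, this gives

$$c|w|^2\le D(\hat\Lambda)-D(\Lambda^*)\le1/T+(C_1\delta|w|+\eta)|w|.$$

For small $\delta$ we get $|w|\le C(\eta+T^{-1/2})$. Lemma 3(i) with center $\Lambda^*$ also gives $|\hat x-x^*|\le C_1|w|+\eta$. Since $1/T\le v(T)\le v(N)$,

$$\mathbb EA^2+\tau^2+\mathbb E\eta_i^2\le C\varepsilon(T).\tag{22}$$

*Step 2: Motion within a block.* For any vectors $y,y'$,

$$(|y|y-|y'|y')\cdot(y-y')\ge\tfrac12(|y|+|y'|)|y-y'|^2\ge\tfrac12|y-y'|^3.$$

Since $q=|y|y$, the map in (8) satisfies

$$|y-y'|^2\le2|q-q'|.\tag{23}$$

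Let $\xi_i$ be the largest value of $|y[n]-y_i|$ in block $i$, including its right endpoint. Within the block, both $|\Lambda[n]-\Lambda^*|$ and $|x[n]-x^*|$ are at most $s_i+\xi_i$. Decompose

$$g[n]=\big[G(\Lambda^*,h[n])-\nabla\Phi(\Lambda^*)\big]+\big[G(\Lambda[n],h[n])-G(\Lambda^*,h[n])\big]-(x[n]-x^*,0).\tag{24}$$

Lemma 3 with center $\Lambda^*$ gives $|q[n]-q_i|\le C\tau(s_i+\xi_i)$. By (23), $\xi_i^2\le C\tau(s_i+\xi_i)$. Solving this inequality and using $\tau\le s_i$, we obtain

$$\xi_i\le C\sqrt{\tau s_i}\le Cs_i,\qquad|q[n]-q_i|\le C\tau s_i.\tag{25}$$

These constants do not depend on $\delta$.

*Step 3: Drift.* We claim that whenever $\hat\Lambda-y_i\in\mathcal B$,

$$|y_{i+1}|^2\le|y_i|^2+\tau(C_2\omega_i-c_2|y_i|).\tag{26}$$

Recall that $|y|^2=|q|$. If $|y_i|<\omega_i$, the claim follows from (25) for large $C_2$. So assume $|y_i|\ge\omega_i$, which gives $s_i\le2|y_i|$.

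Apply Lemma 3(i) with center $\Lambda_i$, and use $\sqrt{\tau s_i}\le\delta s_i+\tau/\delta$. This yields

$$\Big|\frac{q_{i+1}-q_i}\tau-\bar g(\Lambda_i)\Big|\le C(\xi_i+\delta s_i)+A+\eta_i\le C\delta|y_i|+C_\delta\omega_i,$$

with $C$ independent of $\delta$. The projection is inactive, so $y_i=(\hat\Lambda-\Lambda^*)-(\Lambda_i-\Lambda^*)$. Lemma 2 then gives

$$\bar g(\Lambda_i)\cdot y_i\le-c|\Lambda_i-\Lambda^*|^2+CA|\Lambda_i-\Lambda^*|\le-c|y_i|^2+CA^2.$$

Finally, concavity of the square root gives

$$|q_{i+1}|\le|q_i|+\frac{(q_{i+1}-q_i)\cdot y_i}{|y_i|}+\frac{|q_{i+1}-q_i|^2}{2|y_i|^2}.$$

By (25), the last term is at most $C\tau^2\le C\tau\omega_i$. Also $A^2/|y_i|\le\omega_i$. Combining the three displays proves (26) for small $\delta$.

*Step 4: Second moments.* Let $\bar\omega=\tau\sum_i\omega_i$, so that $\bar\omega\ge A$. Let $d_0$ be the distance from $\Lambda^*$ to the boundary of $\mathcal B$, and choose $c_3>0$ with $c_3+\sqrt{C_2c_3}\le d_0$.

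Suppose first that $\bar\omega>c_3$. Since $\mathcal B$ is bounded, (24) and Lemma 3 give $|y_i|^2=|q_i|\le C(1+\bar\omega)\le C\bar\omega^2$ for all $i$.

Suppose now that $\bar\omega\le c_3$. As long as (26) has held, summing it gives $|y_i|^2\le C_2\bar\omega$, which keeps $\hat\Lambda-y_i$ in $\mathcal B$. By induction, (26) holds throughout the epoch. Fix $i$ and put

$$\omega_i^*=\max_{0\le k\le i}\frac1{i-k+1}\sum_{m=k}^i\omega_m,\qquad\nu=\frac{C_2}{c_2}\,\omega_i^*.$$

Let $k\le i+1$ be the last index with $|y_k|\le\nu$. It exists because $y_0=0$. If $k\le i$, summing (26) from $k$ to $i$ gives

$$|y_{i+1}|^2\le\nu^2+\tau\big(C_2(i-k+1)\omega_i^*-c_2(i-k)\nu\big)=\nu^2+C_2\tau\omega_i^*.$$

Since $\tau\le\omega_i^*$, we get $|y_{i+1}|\le C\omega_i^*$. The same bound is immediate if $k=i+1$.

In all cases, therefore, $|y_{i+1}|\le C(\bar\omega+\omega_i^*)$. The dominated ergodic theorem [22] states that a stationary nonnegative sequence satisfies $\|\sup_mm^{-1}\sum_{k<m}\eta_k\|_2\le2\|\eta_0\|_2$. Apply it to $(\eta_i)$ in reversed time. With (22), this gives $\mathbb E(\omega_i^*)^2\le C\varepsilon(T)$. Jensen's inequality gives the same bound for $\mathbb E\bar\omega^2$. Hence

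$$\mathbb Es_i^2\le C\varepsilon(T)\quad\text{for every block }i.$$

*Step 5: Conclusion.* By (25), within block $i$ the quantities $|q[n+1]|$, $|\Lambda[n]-\Lambda^*|^2$ and $|\hat x-x^*|^2$ are at most $Cs_i^2$. The allocation in slot $n$ is optimal at the prices $\Lambda[n]$, so

$$\ell[n]\le(\Lambda[n]-\Lambda^*)\cdot\big(G(\Lambda[n],h[n])-G(\Lambda^*,h[n])\big).$$

By Lemma 3(i), the block average of $\ell[n]$ is also at most $Cs_i^2$. Taking expectations completes the proof. ∎

### E. Proof of Theorem 1(a)

Fix $\delta>0$. By Lemma 1 and compactness, finitely many balls with centers $\Lambda'\in\mathcal B$ and radii $s'$ cover $\mathcal B$ and satisfy $\mathbb E\Omega(\Lambda',2s',h)\le\delta$. Let $s_\delta$ be the smallest radius.

Fix $M$ and split $[0,2T)$ into windows of length $T/M$. By Birkhoff's theorem, the averages of $K$, $G(\Lambda',\cdot)$ and $\Omega(\Lambda',2s',\cdot)$ over each window converge almost surely to their means as $T\to\infty$. Thus, for large $T$, every window satisfies

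$$\Big|\frac MT\sum_nG(\Lambda_n,h[n])-\nabla\Phi(\Lambda)\Big|\le3\delta\tag{27}$$

for all prices in $\mathcal B$ with $\max_n|\Lambda_n-\Lambda|\le s_\delta$. We work on the probability-one event where this holds for all $M$ and all rational $\delta$.

Taking constant sequences in (27) shows that the sample mean of $G$ over $[0,T)$ converges to $\nabla\Phi$ uniformly on $\mathcal B$. By (2), the sample mean of $\varphi$ converges uniformly to $\Phi$. Since $D$ is lower semicontinuous, $\operatorname{dist}(\hat\Lambda,\mathcal L)\to0$. Consequently $\hat x\to x^*$ and $\bar g(\hat\Lambda)\to0$.

Let $q_i,y_i,\Lambda_i$ now denote the values at the starts of the $M$ windows of the epoch. For large $T$, the backlog moves by at most $C/M$ within a window, so $|q_i|\le C$. By (23), the prices move by at most $C/\sqrt M$. For $M$ large and then $T$ large, (27) gives

$$|M(q_{i+1}-q_i)-\bar g(\Lambda_i)|\le4\delta.$$

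If $\hat\Lambda-y_i\in\mathcal B$, then $q_i$ is a nonnegative multiple of $\hat\Lambda-\Lambda_i$. Monotonicity of $\bar g$ gives $\bar g(\Lambda_i)\cdot q_i\le\bar g(\hat\Lambda)\cdot q_i\le\delta$ for large $T$. Therefore

$$|q_{i+1}|^2\le|q_i|^2+C(\delta+1/M)/M.$$

When $\delta+1/M$ is small, induction shows that $|q_i|^2\le C(\delta+1/M)$ and $\hat\Lambda-y_i\in\mathcal B$ for all $i$.

Letting $\delta\to0$ and $M\to\infty$, we conclude that the largest backlog in an epoch tends to zero. Hence $\operatorname{dist}(\Lambda[n],\mathcal L)\to0$ and $x[n]\to x^*$. Summing over epochs gives $t^{-1}\sum_{1\le n<t}g[n]\to0$. Thus $\bar r[t]\to x^*$ and $\bar p[t]\to\bar P$. ∎

### F. Proof of Lemma 5

We first treat Rayleigh fading.

*Properties of $v$.* By (18), $v(1)=1$ and $Nv(N)$ is nondecreasing. Splitting an average into two halves gives $v(2N)\le v(N)$. Comparing the weights in (18) at $N$ and $2N$ gives

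$$Nv(N)\le\max_j\sum_{|k|<N}|\rho_j(k)|^2\le4Nv(2N)\le4Nv(N).$$

*A fourth-moment bound.* Let $W$ be a standard Brownian motion in $\mathbb R^d$, with heat semigroup $P_t$. Let $\Psi$ be an even function with $\mathbb E\Psi(W_1)=0$ and $\|\Psi(W_1)\|_4<\infty$. Put $H_\Psi(s)=\nabla^2P_{1-s}\Psi(W_s)$. Evenness gives $\nabla P_1\Psi(0)=0$, so Itô's formula yields

$$\Psi(W_1)=\int_0^1V_t\cdot dW_t,\qquad V_t=\int_0^tH_\Psi(s)\,dW_s.$$

The path $V$ is the terminal value of the martingale $s\mapsto(V_{\min(t,s)})_{t\le1}$, which takes values in $L^2([0,1];\mathbb R^d)$. Its total quadratic variation is $\int_0^1(1-s)|H_\Psi(s)|^2ds$, where matrices carry the Frobenius norm.

For a continuous Hilbert-space martingale started at zero, the terminal value and the square root of the quadratic variation have equivalent $L^4$ norms, with absolute constants. This is the dimension-free Burkholder–Davis–Gundy inequality [23] combined with Doob's inequality. Applying it twice gives

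$$\|\Psi(W_1)\|_4^2\asymp\Big\|\int_0^1(1-s)|H_\Psi(s)|^2\,ds\Big\|_2.\tag{28}$$

Represent the standardized real coordinates of $Z[n]$, for $n<N$, as $B_nW_1$, where $B_nB_n^{\mathsf T}=I$. The matrix $B_nB_m^{\mathsf T}$ has operator norm $\max_j|\rho_j(n-m)|$.

A centered function $f$ of the gains is even in these coordinates. Let $H_n$ be its Hessian process along the Brownian motion $B_nW$. The sum $S_N=\sum_{n<N}f(h[n])$ has Hessian process $\sum_nB_n^{\mathsf T}H_nB_n$, whose squared norm is at most

$$\sum_{n,m}\max_j|\rho_j(n-m)|^2\,|H_n|\,|H_m|\le4JNv(N)\sum_n|H_n|^2.$$

Apply (28) to $S_N$, then Minkowski's inequality, and then (28) to each term. The result is

$$\|S_N\|_4\le C\sqrt J\,N\sqrt{v(N)}\,\|f\|_4,\tag{29}$$

with an absolute constant $C$.

*The maximal inequality.* Every initial segment of $[0,N)$ is a union of aligned dyadic blocks, with at most one of each length $M\le N$. By (29) and $Mv(M)\le Nv(N)$, the largest of the $N/M$ block sums of length $M$ has $L^4$ norm at most

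$$C(N/M)^{1/4}M\sqrt{v(M)}\,\|f\|_4\le C(M/N)^{1/4}N\sqrt{v(N)}\,\|f\|_4.$$

Summing over $M$ proves (10).

*The lower bound on $F$.* Let $j$ attain the maximum in (18). Let $f$ be the optimal power of user $j$ in the multiple-access channel, or the optimal total power in the broadcast channel.

The function $f$ is nondecreasing in $h_j$. For the broadcast channel this is clear from (19). For the multiple-access channel, substitute $t=(1+z)/h_j$ in (1). Then $f$ is the measure of the set of $t\ge1/h_j$ at which $\mu_j^*/t-\lambda_j^*$ wins against $0$ and against every $\mu_i^*/t-\lambda_i^*h_j/h_i$ with $i\ne j$. This set grows with $h_j$.

When all other gains are small, $f=(\mu_j^*/\lambda_j^*-1/h_j)^+$. The users are independent, so $\mathbb E[f\mid h_j]$ is nondecreasing and not constant. Hence $\operatorname{Cov}(f,h_j)>0$.

Gaussian conditioning gives

$$\mathbb E\big[h_j[m]-\bar h_j\,\big|\,Z[n]\big]=|\rho_j(m-n)|^2(h_j[n]-\bar h_j).$$

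Let $S=\sum_{n<N}(f(h[n])-\mathbb Ef)$. Its covariance with $\sum_{n<N}h_j[n]$ is therefore $N^2v(N)\operatorname{Cov}(f,h_j)$. The Cauchy–Schwarz inequality gives $\|S\|_2^2\ge cN^2v(N)$. By Hölder's inequality and (29),

$$NF(N)\ge\|S\|_1\ge\|S\|_2^3/\|S\|_4^2\ge cN\sqrt{v(N)}.$$

*Independent slots.* Here (10) follows from Doob's inequality. Each entry of $p^*$ is bounded, vanishes with positive probability, and has positive mean. Its centered sum $S$ therefore satisfies $\|S\|_2^2\ge cN$ and $\|S\|_4^2\le CN$, and the last display applies again. ∎
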